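# Choosing Seeds to Protect Knockout Tournaments From Fixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Seeds restrict the brackets of a knockout tournament, and with them the ability of the organizers to fix it. Earlier work on fixing takes the seeds as given. We ask how much protection seeds provide when they are chosen for that purpose by someone who knows all pairwise outcomes. With $n$ players and $s\le n/2$ seeds, both powers of two, we show that the best seeding forces the champion to be a player who beats at least $(1+o(1))(\log_2 n+\sqrt{2s})$ others, and that this is optimal in the worst case. For $(\log_2\log_2 n)^2\le s\le n/4$, we determine the optimal guarantee up to an additive constant. We also consider independent random outcomes in which each result has probability at least $p\ge C\log_2 n/n$, for a large constant $C$. With high probability, no seeding then prevents more than $O(s/(np))$ players from winning. This bound is tight in the Condorcet random model.

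## 1 Introduction

The champion of a knockout tournament with $n$ players meets only $\log n$ of them. (Logarithms are to base 2.) Organizers who can predict the matches may therefore be able to hand the title to a very weak player by choosing the bracket. Deciding whether they can do so for a given player is the *tournament fixing problem* [Vu et al., 2009]. It is NP-complete [Aziz et al., 2018], and its parameterized complexity is still being mapped out [Zehavi, 2023; Wang et al., 2026]. Nevertheless, fixing is possible under simple structural conditions and in most random instances [Vassilevska Williams, 2010; Kim et al., 2017; Manurangsi and Suksompong, 2021].

In practice, the bracket has to keep certain players, the *seeds*, apart until the late rounds. Russell and van Beek [2011] examined experimentally how restrictions of this kind hinder manipulation. The work closest to ours is that of Manurangsi and Suksompong [2022], who proved two contrasting results. First, suitably placed seeds can stop even a player who beats all but one of the others. Second, if every match can go either way with probability at least $160\ln n/n$, then all players are likely to be able to win despite the seeds. The difference between the two settings is that the seeds are tailored to the outcomes in the first, whereas in the second they are assigned before the outcomes are drawn.

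This suggests using the seeds as a defense. Suppose that a governing body knows the pairwise outcomes and assigns the seeds, after which untrusted organizers pick any bracket that respects them. We measure a player by its *outdegree*, the number of players whom it beats. The same measure has been used for random brackets [Hulett, 2019] and for voting trees [Fischer et al., 2011], where Iglesias et al. [2014] obtained a guarantee of order $\sqrt n$. A voting tree is chosen without knowing the outcomes and may repeat players, so those results do not apply here. Work on "optimal seeding" (e.g., [Groh et al., 2012]) lets one designer choose the whole bracket, leaving nothing to fix. To our knowledge, the following questions have not been considered. How strong a champion can the governing body guarantee, and how many players can it rule out?

### 1.1 Our Results

Let $g(n,s)$ be the largest $d$ such that every tournament graph on $n$ players has an assignment of $s$ seeds under which the champion of every valid bracket has outdegree at least $d$. Here $n$ and $s$ are powers of two with $2\le s\le n/2$. Trivially, $\log n\le g(n,s)\le n/2$.

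Our answer to the first question is that, uniformly in $s$ as $n\to\infty$,
$$g(n,s)=(1+o(1))\big(\log n+\sqrt{2s}\big).$$
For $(\log\log n)^2\le s\le n/4$, we obtain the sharper formula $g(n,s)=\log(n/s)+\sqrt{2s}\pm O(1)$. The seeding that attains it can be computed in polynomial time, and it protects the tournament by seeding weak players and those whom they beat. In contrast, seeding the players with the most wins guarantees only $\log n$, the same as having no seeds.

We answer the second question in the generalized random model with parameter $p\ge C\log n/n$, where $C$ is a large constant. With high probability, *every* seeding leaves all but $O(s/(np))$ players able to win, and this is tight in the Condorcet random model. In particular, the probabilistic conclusion of Manurangsi and Suksompong [2022] holds for all seedings simultaneously when $s$ is a small enough multiple of $np$, and can fail once $s\ge 3np$.

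Both upper bounds rest on a new sufficient condition for winning under an arbitrary seeding, which we prove in Section 3. We apply it to random tournaments in Section 4 and to $g(n,s)$ in Section 5. The constants in the upper bounds are very large, and we have not tried to optimize them.

## 2 Preliminaries

There is a set $V$ of $n=2^r$ players, and a *tournament graph* $T$ on $V$ records who beats whom. A *seeding* gives the numbers $1,\dots,s$ to distinct players, where $s$ is a power of two and $2\le s\le n/2$. A balanced bracket is *valid* if, for every power of two $k\le s$, seeds $1,\dots,k$ lie in different sub-brackets of size $n/k$. A player who wins some valid bracket is a *knockout winner*. Any other player is *excluded* by the seeding.

Among any $k$ players, one beats at least $(k-1)/2$ of the others. Hence at most $2d+1$ players have outdegree at most $d$, and likewise for indegree. We use this fact without comment.

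A seeding is *full* if $s=n/2$. Every seeding extends to a full one, and a bracket that is valid for the extension is valid for the original. Under a full seeding, we call the seeded and the unseeded players the two *sides*, and we divide the players into *levels*:

- $L_0$ consists of the unseeded players.
- For $1\le i\le r$, $L_i$ consists of the seeds with numbers in $(n/2^{i+1},\,n/2^i]$.

Thus exactly $n/2^i$ players have level at least $i$. We denote this set by $L_{\ge i}$.

A *block of height $j$*, or *$j$-block*, is a bracket on $2^j$ players in which, for each $i\le j$, every sub-bracket of size $2^i$ contains exactly one member of $L_{\ge i}$. The valid brackets are precisely the $r$-blocks. The *head* of a $j$-block is its member of $L_{\ge j}$; it corresponds to the "transferred" seed of Manurangsi and Suksompong [2022]. The *type* of the block is *low* if the head has level exactly $j$, and *high* otherwise. Two disjoint $j$-blocks together form a $(j+1)$-block if and only if they have opposite types. We often identify a block with its set of players.

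**Lemma 2.1.** *If $j<r$ and $V$ is partitioned into blocks of height at least $j$, then the partition has equally many low and high $j$-blocks.*

*Proof.* The set $V$ has as many players of level $j$ as of level greater than $j$. The same is true of each block of height greater than $j$. ∎

We can therefore always pair up the blocks of least height, matching low blocks with high ones in any way we like. To find blocks of bounded size, we use a standard pruning argument.

**Lemma 2.2.** *Let $m\le m'$ be positive integers. Suppose that a tournament graph has an edge from $X$ to $Y$ whenever $X,Y$ are disjoint, $|X|\ge m$, and $|Y|\ge m'$. Consider a rooted tree with $f$ nodes, where the root has a list of at least $fm$ players and every other node has a list of at least $f^2m'$ players. Then we can pick distinct players from the lists so that each parent beats its children.*

*Proof.* Shrink the lists so that they are disjoint, with size $fm$ at the root and $fm'$ elsewhere. Working upward from the leaves, delete a player from a node's list if it beats nobody in the remaining list of some child. As long as the lists of the children have size at least $m'$, each child causes fewer than $m$ deletions. Hence every non-root list keeps at least $m'$ players, and the root's list stays nonempty. Now pick the players from the root downward. ∎

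A *template* for a block specifies the level of each position and the outcome of each match. Any position can be made the winner. If we regard the loser of each match as a child of its winner, the template becomes a rooted tree, which Lemma 2.2 can fill with players.

## 3 Structural Results

In this section, we give a sufficient condition for a player to be a knockout winner. The seeding is full, and $n$ is sufficiently large. We fix the constants
$$\gamma=10^{-4},\quad \delta=10^{-6},\quad a=22,\quad \varepsilon=2^{-23},\quad c=30,\quad N=2^{c+2}/\gamma,\quad b=2^a+N,$$
$$\alpha=2^{-N-16},\quad t=N+19,\quad \rho=2^{-2t-1},\quad \zeta=2^{-t-3}\rho,\quad \eta=2^{-2t}\zeta .$$
A player is *plain* if its level is less than $a$.

**Definition 3.1.** A player is *$\lambda$-versatile* if it beats at least $\lambda n$ players on each side and loses to at least $\lambda n$ players in total. It is *versatile* if it is $\gamma$-versatile.

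**Definition 3.2.** A tournament graph with a full seeding is *mixed* if the following hold.

- **(M1)** If $X,Y$ are disjoint and $|X|,|Y|\ge\eta n$, then some member of $X$ beats at least $7r$ members of $Y$.
- **(M2)** If $X,Y$ are disjoint, $|X|\ge\eta n$, and $|Y|\ge\eta^2n/r$, then some member of $X$ beats some member of $Y$.
- **(M3)** If $Y$ consists of at most $\eta^2n/r$ players, each of indegree less than $\gamma n$, then at least $2r|Y|/\eta$ versatile players beat a member of $Y$.

**Theorem 3.3.** *Let $n$ be sufficiently large, and consider a mixed tournament graph with a full seeding. Suppose that a player $x$*

1. *wins some $a$-block, and*
2. *beats at least $j+b$ versatile players of level less than $j$, for every $a\le j\le r$.*

*Then $x$ is a knockout winner, and a valid bracket that it wins can be found in polynomial time.*

Let us outline the proof. As in Manurangsi and Suksompong [2021], we select the opponents of $x$ and make each of them win a part of the bracket. The new difficulty is that the seeding may shelter some players. For example, everyone who beats a certain player may be a top seed, in which case that player may survive until a late round. We assign to each player who is hard to beat a versatile "hunter", and show how to keep the hunter alive until the two can meet. Most other players are then packed greedily into small blocks. The few who remain are defeated by blocks set aside in advance, in the spirit of the absorbing method [Rödl et al., 2006].

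### 3.1 Versatile Players and Hunters

A seeding can destroy the versatility of an individual player. Our first lemma, which holds in every tournament graph, finds many pairs of players for which it cannot do so to both.

**Lemma 3.4.** *Let $V'\subseteq V$ with $|V'|\ge n-n/r$. There is a nonempty graph $G$ on a subset of $V'$, depending only on the outcomes within $V'$, such that $G$ has minimum degree at least $n/600$ and, under every full seeding, each edge of $G$ has a $2\gamma$-versatile endpoint.*

*Proof.* Let $n'=|V'|$, and count all wins and losses within $V'$. Call a pair of players *good* if both have indegree at least $0.001n'$, at least $0.002n'$ players lose to both, and at least $0.501n'$ players lose to at least one of them.

Consider a good pair and a full seeding. One side contains at least $0.001n'$ players who lose to both members. The other side contains at least $0.501n'-n/2\ge0.0009n$ players who lose to at least one member. Hence one member is $2\gamma$-versatile. It remains to find a graph of good pairs with large minimum degree.

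*Case 1: At least $0.1n'$ players have outdegree less than $0.46n'$.* If $k$ players have outdegree at least $0.501n'$, then summing the outdegrees gives
$$\binom{n'}2\le 0.501n'^2-0.0041n'^2+0.499n'k,$$
so $k\ge0.006n'$. At least $0.003n'$ of these players have indegree at least $0.001n'$. Any two of them form a good pair, so we take $G$ to be the clique on them.

*Case 2: Otherwise.* Let $V''$ consist of the players with outdegree at least $0.46n'$ and indegree at least $0.001n'$, so $|V''|\ge0.89n'$. Take $v\in V''$, and let $O$ be the set of players whom $v$ beats. At least $|O|/2-2$ members of $O$ have both indegree and outdegree at least $|O|/8$ within $O$, and at least $0.1n'$ of these lie in $V''$. For each such $v'$, at least $|O|/8$ players lose to both $v$ and $v'$, and at least $0.46n'+|O|/8\ge0.51n'$ lose to one of them. We take $G$ to be the graph of good pairs in $V''$. ∎

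Taking $V'=V$ shows that there are always at least $\gamma n$ versatile players. For the rest of this section, we assume that the tournament graph is mixed.

**Lemma 3.5.** *Let $W\subseteq V$ with $|W|\le2r$. There are a set $D\subseteq V$ and an injection $\phi:D\to V\setminus(D\cup W)$ whose image $H$ satisfies the following.*

- **(H1)** *Each $v\in D$ has indegree less than $\gamma n$, and $\phi(v)$ is a versatile player who beats $v$.*
- **(H2)** *Each player outside $D$ loses to at least $\delta n$ players outside $H$.*
- **(H3)** *We have $|H|\le5\delta n$, the set $H$ contains at most half of each level, and $|H\cap L_{\ge i}|\le\eta n2^{-i}/r$ for all $i\ge a$.*

*Proof.* Choose a set $Z$ of $\lceil6\delta n\rceil$ versatile players outside $W$, all of level less than $15$. This is possible because $2^{-15}<\gamma/2$. Let $D$ consist of the players who lose to fewer than $2\delta n$ players outside $Z$. Their indegrees are less than $\gamma n$, so none of them is versatile. In particular, $D\cap Z=\emptyset$. All indegrees within $D$ are thus less than $2\delta n$, which gives $|D|\le4\delta n+1$.

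For $Y\subseteq D$, let $\Gamma(Y)$ be the set of members of $Z$ who beat someone in $Y$. Choose $D_0\subseteq D$ maximizing $|D_0|-|\Gamma(D_0)|$. Then $|\Gamma(D_0)|\le|D_0|$. By maximality and Hall's theorem, we can define $\phi$ injectively on $D\setminus D_0$ with values in $Z\setminus\Gamma(D_0)$. The latter set has at least $\eta n$ members, none of whom beats anyone in $D_0$. Hence $|D_0|<\eta^2n/r$ by (M2).

By (M3), for every $Y\subseteq D_0$, at least $r|Y|/\eta$ versatile players outside $W$ beat a member of $Y$. Hall's theorem therefore gives pairwise disjoint sets $Z_v$, for $v\in D_0$, each consisting of $r/\eta$ versatile players outside $W$ who beat $v$. Let $\phi(v)$ be a member of $Z_v$ of least level. This player is not in $Z\setminus\Gamma(D_0)$, so $\phi$ is injective.

Property (H1) is clear, and (H2) follows from $|H\setminus Z|\le|D_0|\le\delta n$. If $\phi(v)\in L_{\ge i}$ with $i\ge15$, then $v\in D_0$ and $Z_v\subseteq L_{\ge i}$. There are at most $\eta n2^{-i}/r$ such $v$. Each level below $15$ has at least $2^{-15}n\ge2|H|$ players, so (H3) holds as well. ∎

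We call $\phi(v)$ the *hunter* of $v$, and $v$ its *prey*.

### 3.2 Building Blocks

Fix $D,\phi,H$ as in Lemma 3.5. For $h\in D$, let $\mu(h)=4+\max\{a,\text{ level of }\phi(h)\}$. For $h\notin D$, let $\mu(h)=a+4$. We will see that $h$ can be eliminated within $\mu(h)$ rounds.

A player is *strong* if it beats at least $\gamma n$ unseeded players and at least $\gamma n$ players on the side opposite to its own. Versatile players and members of $D$ are strong.

We need to build blocks while avoiding a set $F$ of unavailable players. Call a set *closed* if it contains the prey of each of its hunters. Define
$$\|F\|_j=\max_{i\le j}\,2^i|F\cap L_i|,$$
which is subadditive in $F$. Call $F$ *$j$-light* if it is closed and $\|F\|_{j+3}+2^{j+6}\le\varepsilon n$. The definitions and (H3) give the following facts.

- **(L1)** A block $B$ whose head has level $\ell$ satisfies $\|B\|_j\le2^\ell$ and $\|B\|_j\le\max\{|B|,2^j\}$.
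- **(L2)** If $F$ is $j$-light, $F'\supseteq F$ is closed, and $\|F'\setminus F\|_{j+2}\le2^{j+5}$, then $F'$ is $i$-light for all $i<j$.
- **(L3)** If $F$ is $j$-light, then at least a quarter of $L_i$ lies outside $F\cup H$ for each $i\le j+3$. If also $j\ge a-1$, then all but at most $\delta n/2$ players are plain and outside $F$.

By (M1), Lemma 2.2 applies to every tree with at most $2^t$ nodes whose lists have size at least $\zeta n$.

**Lemma 3.6.** *Let $F$ be $j$-light. In (a) and (b), let $X\subseteq L_0\setminus(F\cup H)$ satisfy $|X|\ge2\zeta n+2^j$.*

*(a) If $1\le j\le\ell\le j+3$, there is a closed $j$-block, disjoint from $F$, whose winner is in $X$ and whose head has level $\ell$.*

*(b) Suppose that $h\notin F$, the set $F\cup\{h\}$ is closed, and $j\ge\mu(h)$. Then there is a $j$-block, disjoint from $F$ and with winner in $X$, that contains $h$ and contains the prey of each of its hunters other than $h$.*

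*(c) If $j\ge a$ and $w\in F$ is strong, then $w$ wins a $j$-block $B$ such that $B\setminus\{w\}$ is closed, is disjoint from $F$, and has no player of level above $j+2$. If $w$ has level less than $j$, the level of the head can be prescribed to be any of $j,j+1,j+2$.*

*Proof.* We use induction on $j$. For each $j$ we prove (c), then (b), then (a).

**Statement (c).** In the first round, let $w$ beat a plain player on the opposite side who is outside $F\cup H$. Such a player exists by (H3) and (L3).

For $i=1,\dots,j-1$, we extend the current $i$-block of $w$ as follows. Let $F'$ be the union of $F$ and this block. Apply (a) at height $i$ to $F'$ and the set of unseeded players outside $F'\cup H$ whom $w$ beats. Ask for head level $i$ if the block of $w$ is high, and $i+1$ if it is low. The two blocks have opposite types, and $w$ wins their union. These applications are legitimate: $\|F'\setminus F\|_{j+2}\le2^{j+1}$, so (L2) applies, and the set of permitted winners has size at least $(\gamma-6\delta)n\ge2\zeta n+2^i$.

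If $w$ has level less than $j$, its $(j-1)$-block is low. In the last step, we may then ask for any of the head levels $j,j+1,j+2$.

**Statement (b).** The plan is to put $h$ in a block $B^*$ whose winner loses to a player $u'$, who in turn loses to a player $u\in X$.

We first find $B^*$, of some height $d\le j-2$, together with a set $X'$ of at least $2\zeta n$ players outside $F\cup B^*\cup H$ who beat its winner. The members of $X'$ will have a common level $e<a$. Moreover, either $e<d$, or $d=0$ and $X'$ lies on the side opposite to $h$.

- *Case 1: $h\in D$.* Since $F$ is closed, $\phi(h)\notin F$. Make $h$ and $\phi(h)$ unavailable, and use (c) to obtain a $(j-3)$-block won by $h$. As $\phi(h)$ has level at most $j-4$, a second use of (c) gives a disjoint $(j-3)$-block of the opposite type won by $\phi(h)$. Their union $B^*$ is won by $\phi(h)\notin D$. By (H2) and (L3), at least $\delta n/2$ plain players outside $F\cup B^*\cup H$ beat this winner. At least $\delta n/(2a)$ of them share a level, and they form $X'$.
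- *Case 2: $h\notin D$ is strong.* Use (c) to obtain a $(j-2)$-block $B^*$ won by $h$, and choose $X'$ as in Case 1.
- *Case 3: $h$ beats fewer than $\gamma n$ players on the opposite side.* Let $B^*=\{h\}$. By (L3), we can take $X'\subseteq L_0$ if $h$ is seeded, and $X'\subseteq L_1$ otherwise.
- *Case 4: None of the above.* Then $h$ is unseeded, and it beats at least $\gamma n$ seeded players but fewer than $\gamma n$ unseeded ones. Let $B^*$ consist of $h$ and a plain seeded player outside $F\cup H$ whom $h$ beats, and take $X'\subseteq L_0$.

A *kit* for a player consists of disjoint closed blocks whose winners it beats, one of height $i$ and head level $\ell$ for each $0\le i\le j-2$ and $\ell\in\{i,i+1,i+2\}$. We next find $u\in X$ and $u'\in X'$ such that $u$ beats $u'$, along with a kit for each. All of these will be disjoint from one another and from $F\cup B^*$.

Let $Z$ be the set of plain versatile players outside $F\cup B^*\cup H$, so $|Z|\ge\gamma n/2$. By (M1), fewer than $\eta n$ players beat fewer than $7r$ members of $Z$. Removing those players and $B^*$ from $X$ and $X'$ leaves at least $\zeta n$ players in each. Apply Lemma 2.2 to the tree with root $u$ and child $u'$ in which both nodes carry templates for their kit blocks of height less than $a$. A template position of level $i$ receives the list $L_i\setminus(F\cup B^*\cup H)$, which is large enough by (L3).

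Each of $u,u'$ still needs at most $3r$ blocks, all of height at least $a$. Each beats at least $7r$ members of $Z$, and the tree used at most $2^t$ players. We can therefore choose distinct unused members of $Z$ as the winners of these blocks. We then build the blocks one at a time using (c).

Throughout this construction, the unavailable set consists of $F$ and all players chosen so far, and it is closed. The contributions of the new players to $\|\cdot\|_{j+2}$ are at most $2^{j+2}$ from $h$, at most $2^j$ from the rest of $B^*$, and at most $2^j$ from $u,u'$. A kit block with head level $\ell$, or its designated winner alone, contributes at most $2^\ell$, so the two kits contribute at most $7\cdot2^j$. The total is below $2^{j+5}$. Hence (L2) justifies all the above uses of (c) and (L3).

It remains to assemble the block. A player with a kit can extend any $i$-block that it has won, for $i\le j-2$. If this block is high, it uses the kit block with head level $i$. If the block is low, it uses head level $i+1$ to stay low, or $i+2$ to become high. In particular, a player of level $e$ can reach either type at any height in $\{e+1,\dots,j-1\}$.

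Let $u'$ reach height $d$ with the type opposite to that of $B^*$; this is automatic when $d=0$. It then beats the winner of $B^*$ and continues to height $j-1$. Finally, let $u$ reach height $j-1$ with the type opposite to that of the block of $u'$, and let $u$ beat $u'$. Unused kit blocks are discarded. The resulting block has the required properties.

**Statement (a).** If $j<a+4$, fill a template with an unseeded winner using Lemma 2.2. The root has list $X$, and every other position of level $i$ has list $L_i\setminus(F\cup H)$.

Suppose that $j\ge a+4$. By (L3), the set $L_\ell\setminus(F\cup H)$ has at least $n2^{-j-6}$ members. By (H3), at most $\eta n2^{3-j}/r$ players $h$ have $\mu(h)>j$. Hence some $h\in L_\ell\setminus(F\cup H)$ has $\mu(h)\le j$. Applying (b) to $h$ gives a closed block with head $h$. ∎

### 3.3 Main Algorithm: Proof of Theorem 3.3

Let $k=r-c$. We construct disjoint blocks, and call a player *placed* once it belongs to one of them.

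**Step 1: Choose the opponents of $x$.** Let $B_0$ be an $a$-block won by $x$. By condition 2, we can greedily choose distinct versatile players outside $B_0$ who lose to $x$: first $N$ plain players $z_1,\dots,z_N$, and then a player $y_j$ of level less than $j$ for each $a\le j<k$. Apply Lemma 3.5 with $W$ consisting of these players and $B_0$.

Each $z_i$ beats at least $\gamma n/2$ members of $L_0\setminus(H\cup W)$. Members who lose to fewer than $2^c$ of the $z_i$ account for at most $2^cn=N\gamma n/4$ of these wins. So at least $\gamma n/4$ members lose to $2^c$ or more of the $z_i$. By the pigeonhole principle, there are sets
$$Y\subseteq\{z_1,\dots,z_N\},\quad |Y|=2^c-1,\qquad A\subseteq L_0\setminus(H\cup W),\quad |A|=\alpha n,$$
such that every member of $Y$ beats every member of $A$.

**Step 2: Build blocks for $x$ and $Y$.** For $j=a,\dots,k-1$, use Lemma 3.6(c) to let $y_j$ win a $j$-block with head level $j$ or $j+1$, whichever makes its type opposite to that of the current block of $x$. This extends $B_0$ to a $k$-block won by $x$. In the same way, let each member of $Y$ win a low $(r-2c)$-block.

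In this step, the unavailable set consists of the placed players, the $y_j$, and $Y\cup A$. It is closed, and by (L1) its $\|\cdot\|_{k+3}$-value is at most $2^{k+3}+2^{k+1}+2^k+\alpha n\le12\cdot2^k$. Since $\varepsilon n=2^{k+7}$, it is $j$-light for all $j\le k$, with room to add a further $2^{k+5}$. From now on, only placed players are unavailable.

**Step 3: Set aside a reserve.** Use Lemma 3.6(a) to build $\rho n$ blocks of height $t$ with head level $t+1$, and $\rho n$ with head level $t$, all with winners in $A$. These blocks cover $\alpha n/8$ players and add at most $\alpha n/4$ to $\|\cdot\|_{k+3}$, so the lemma applies throughout. Let $A_1$ and $A_2$ be the sets of winners of the high and the low reserve blocks, respectively.

We maintain sets $E_1,E_2\subseteq V\setminus A$, initially empty, with the following invariant for $\sigma\in\{1,2\}$:
$$|E_\sigma|<\eta n,\ \text{ and at most }|E_\sigma|\text{ members of }A_\sigma\text{ beat someone in }E_\sigma.\tag{$*$}$$

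**Step 4: Eliminate the exceptional players.** Let $E$ consist of $E_1\cup E_2$ and the prey of all hunters in $E_1\cup E_2$. By (H3),
$$\sum_{h\in E}2^{\mu(h)}\le2^{a+4}\cdot4\eta n+\sum_{i=a}^r2^{i+4}\cdot\frac{\eta n}{2^ir}\le\zeta n.$$
Go through $E$ in nonincreasing order of $\mu$, breaking ties in favor of members of $D$. Whenever the current player $h$ is unplaced, use Lemma 3.6(b) to place it in a $\mu(h)$-block with winner in $A$.

We check the hypotheses of the lemma. If $h$ is a hunter, its prey came earlier in the order and is already placed. So the placed set remains closed when $h$, or its block, is added. Earlier blocks from this step have height at least $\mu(h)$, so by (L1) they add at most $8\zeta n$ to $\|\cdot\|_{\mu(h)+3}$. Finally, $2^{\mu(h)}\le\zeta n\le2^{r-2c}$, and at least half of $A$ is unplaced.

**Step 5: Pack most other players.** Consider the classes $L_0,\dots,L_{t-1},L_{\ge t}$. While each class has at least $2\zeta n$ unplaced players, use Lemma 2.2 to form a $t$-block of unplaced players with winner in $A$. As long as $L_0\setminus A$ has at least $\zeta n$ unplaced players, draw the other unseeded members of the block from this set.

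The list for the winner always has size at least $\zeta n$. Indeed, while we draw from $L_0\setminus A$, this step uses at most $2^{-t}n=\alpha n/8$ members of $A$. Afterward, all but fewer than $\zeta n$ of the unplaced members of $L_0$ belong to $A$.

The blocks from Steps 2, 3, and 5 have height at least $t$, so they cover the same fraction of every class. When the process stops, they miss fewer than $3\zeta n$ players of some class, and every class has size at least $2^{-t}n$. Hence they miss at most $3\cdot2^t\zeta n\le\rho n/2$ players in total.

**Step 6: Absorb the remainder.** Regard each unplaced player as a $0$-block, and use Lemma 2.1 to merge blocks until all heights are at least $t$. Call a resulting new block *bad* if its winner is not in $A$. There are at most $\rho n/2$ bad blocks. Each has height $t$, and its winner was unplaced and hence is not in $E$.

Try to match the winners of the low bad blocks to distinct members of $A_1$ who beat them, and likewise for the high bad blocks and $A_2$. Suppose that the matching into $A_\sigma$ does not exist. By Hall's theorem, there is a nonempty set $Q$ of these winners such that fewer than $|Q|$ members of $A_\sigma$ beat someone in $Q$. Then at most $|E_\sigma\cup Q|\le\eta n+\rho n/2$ members of $A_\sigma$ beat someone in $E_\sigma\cup Q$. At least $\eta n$ members do not, so (M1) gives $|E_\sigma\cup Q|<\eta n$. We add $Q$ to $E_\sigma$, which preserves $(*)$, undo Steps 4–6, and return to Step 4.

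Each repetition enlarges $E_1$ or $E_2$, so both matchings exist after fewer than $n$ repetitions. We then merge each bad block with its reserve block.

**Step 7: Finish the bracket.** Apart from the blocks of $x$ and $Y$, every block now has its winner in $A$ and height at most $r-2c$. By Lemma 2.1, we can merge these blocks until they all have height $r-2c$.

At each height $j$ with $r-2c\le j<k$, there are $(2^c-1)2^{k-j}\ge2|Y|$ blocks besides that of $x$, and half of them are low. We can thus pair the low blocks with the high ones so that no two members of $Y$ meet. Since the members of $Y$ beat everyone in $A$, they all survive. At height $k$, exactly $2^c$ players remain, namely $x$ and the members of $Y$. As $x$ beats every member of $Y$, it wins any valid completion of the bracket.

**Running time.** The block $B_0$ has constant size and can be found by exhaustive search. The set $D_0$ in Lemma 3.5 and the sets $Q$ come from bipartite matching computations. A call to Lemma 3.6 at height $j$ makes a bounded number of direct calls at each smaller height, and hence $2^{O(j)}=n^{O(1)}$ calls in total. All other operations take polynomial time. ∎

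## 4 Probabilistic Results

We now ask how many players a seeding can exclude when the outcomes are random. In the *generalized random model* [Kim et al., 2017] with parameter $p\le1/2$, the outcomes are independent, and player $i$ beats player $j$ with some probability $p_{ij}\in[p,1-p]$. The *Condorcet random model* is the case where $p_{ij}=1-p$ for all $i<j$. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds with high probability in the generalized random model with $p\ge C\log n/n$. For every $s$ and every seeding with $s$ seeds, all but at most $Cs/(np)$ players are knockout winners whose winning brackets can be found in polynomial time.*

The seeding may depend on the realized tournament graph in any way. When $s<np/C$, the theorem says that no seeding excludes anyone. Before proving it, we show that its bound cannot be improved by more than a constant factor.

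**Proposition 4.2.** *In the Condorcet random model with $p\ge6\ln n/n$, with high probability, for every $s$ some seeding excludes at least $\lfloor s/(3np)\rfloor$ players.*

*Proof.* By the Chernoff and union bounds, with high probability no player beats more than $2np$ players of smaller index. The last $\lfloor s/(3np)\rfloor$ players and those whom they beat then number at most $s$, so we can seed all of them. A seed meets an unseeded player in the first round, so each of these last players loses its first match. ∎

### 4.1 Preliminaries

From here until the end of Section 4, let $p\ge C\log n/n$ with $C$ sufficiently large, and let $m=\lceil32/(\eta p)\rceil$. We use the Chernoff bound in the form that a binomial variable with mean $\nu$ is less than $\nu/2$ with probability at most $e^{-\nu/8}$.

**Lemma 4.3.** *With high probability, for all disjoint $X,Y$ with $|X|\ge m$ and $|Y|\ge\eta n/2$, there are at least $p|X||Y|/2$ edges in each direction between $X$ and $Y$.*

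*Proof.* A given pair and direction fail with probability at most $e^{-p|X||Y|/8}\le e^{-2n}$, and there are at most $3^n$ pairs. ∎

The next lemma concerns all seedings at once. A union bound over the seedings would be too weak for small sets $X$, so we use Lemma 3.4 instead.

**Lemma 4.4.** *With high probability, the following holds for every nonempty $X\subseteq V$ and every full seeding. At least $\gamma n\min\{p|X|,1\}$ players are $2\gamma$-versatile and beat a member of $X$. The same bound holds for the $2\gamma$-versatile players who lose to a member of $X$.*

*Proof.* The two claims have the same proof, so we treat the first. Fix $X$ of size $k\le1/p\le n/r$. Reveal the outcomes within $V\setminus X$, and let $G$ be the graph that Lemma 3.4 provides for this set.

We *test* a vertex of $G$ by revealing whether it beats a member of $X$. Test new vertices until one succeeds. Then test its untested neighbors until one succeeds, record the edge between the two, and start again. Stop after $\lfloor n/600\rfloor$ tests. The minimum degree of $G$ ensures that a suitable untested vertex is always available.

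Conditionally on the past, each test succeeds with probability at least $1-(1-p)^k\ge pk/2$. The number of successes therefore dominates a binomial variable with mean at least $npk/1210$. Except with probability $e^{-npk/9680}\le n^{-2k}$, we record at least $(npk/2420-1)/2\ge2\gamma npk$ disjoint edges. Under every full seeding, each of these edges has a $2\gamma$-versatile endpoint.

A union bound over $X$ gives a total failure probability of at most $\sum_{k\ge1}n^{-k}=o(1)$. For a set of size greater than $1/p$, use a subset of size $\lfloor1/p\rfloor\ge1/(2p)$. ∎

### 4.2 Proof of Theorem 4.1

Assume the conclusions of Lemmas 4.3 and 4.4. For large $C$, we have $m\le\eta^2n/r$ and $p\eta n/2\ge7r$, so Lemma 4.3 gives (M1) and (M2). We also have $\gamma np\ge2r/\eta$ and $\gamma\ge2\eta$, so Lemma 4.4 gives (M3). Thus the tournament graph is mixed under every full seeding.

Take any seeding with $s$ seeds, and extend it arbitrarily to a full one.

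**Case I: $s>2^{-a-1}n$.** There are at least $\gamma n/2$ plain versatile players. By Lemma 4.3, fewer than $m$ players beat fewer than $2r$ of them. All other players satisfy condition 2 of Theorem 3.3.

In each of the classes $L_0,\dots,L_{a-1},L_{\ge a}$, fewer than $2^am$ players violate condition 1. Otherwise we could use these players as the root list in Lemma 2.2, with $m'=\eta n$ and entire classes as the other lists, and obtain an $a$-block won by one of them. Theorem 3.3 therefore applies to all but $(a+2)2^am=O(1/p)=O(s/(np))$ players.

**Case II: $s\le2^{-a-1}n$.** Call a player *free* if it is not one of the $s$ original seeds. Let $X$ be the set of players who beat fewer than $2r$ free $2\gamma$-versatile players. By Lemma 4.4, every $X'\subseteq X$ satisfies
$$\gamma n\min\{p|X'|,1\}\le s+2r|X'|.$$
For large $C$, this is false when $|X'|=\lceil1/p\rceil$. Hence $|X|<1/p$, and taking $X'=X$ gives $|X|\le2s/(\gamma np)$.

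Now let $x\notin X$. We adjust the extension so that Theorem 3.3 applies to $x$. Choose a set $Z$ of $2r$ free $2\gamma$-versatile players whom $x$ beats, and pick distinct $z_0,\dots,z_{a-1}\in Z$. For each $z_i$, choose $2^i-1$ free players whom it beats, with all choices distinct and outside $Z\cup\{x\}$. This gives a bracket on $2^a$ players in which $x$ beats $z_0,\dots,z_{a-1}$ in turn.

Levels $0,\dots,a$ have linear size and contain only free players. By exchanging the roles of $O(r)$ pairs of free players in the extension, we can therefore make this bracket an $a$-block with head $x$, and put the rest of $Z$ in level $0$. (If $x$ is an original seed, its level already exceeds $a$.) The original seeds are unaffected, and the members of $Z$ remain $\gamma$-versatile. Since $2r-a\ge r+b$, both conditions of Theorem 3.3 hold. ∎

## 5 Worst-Case Guarantees

We return to arbitrary tournament graphs and to the strength of the champion. The obvious candidate for a good seeding ranks the players by outdegree. It turns out to guarantee nothing beyond the trivial bound.

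**Proposition 5.1.** *For every $n\ge8$, there is a tournament graph in which a player of outdegree $\log n$ is a knockout winner whenever the seeds are assigned in order of nonincreasing outdegree, for any $s$ and any tie-breaking.*

*Proof.* Number the players $1,\dots,n$. Let the smaller number win every match, except that player $n$ beats player $1$ and the players $2^i+1$ for $0\le i\le r-2$. Player $n$ has outdegree $r$. For each $1\le i<r$, players $1,\dots,2^i$ have strictly larger outdegrees than all others. It thus suffices to consider the full seeding in which player $i$ is seed $i$.

Pair player $n$ with player $1$. For $j=1,\dots,r-1$, let its next opponent be the winner of a low $j$-block with head $n/2^{j+1}+1$. Each such head wins its block, so player $n$ wins the tournament. ∎

The main result of this section gives the guarantee of the best seeding. All implicit constants are absolute.

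**Theorem 5.2.**

*(a) If $(\log\log n)^2\le s\le n/2$, then $g(n,s)\ge\log(n/s)+\sqrt{2s}-O(1)$, and a seeding with this guarantee can be computed in polynomial time.*

*(b) If $s\le n/4$, then $g(n,s)\le\log(n/s)+\sqrt{2s}+O(1)$. Moreover, $g(n,n/2)\le\sqrt n+\log n+O(1)$.*

For $s<(\log\log n)^2$, we can use the trivial bound $g(n,s)\ge\log n$ in place of (a). Since $\log s=o(\log n+\sqrt s)$ uniformly in $s$, we obtain the following.

**Corollary 5.3.** *As $n\to\infty$, we have $g(n,s)=(1+o(1))(\log n+\sqrt{2s})$, uniformly over all powers of two $2\le s\le n/2$.*

In both parts of the proof, we write $q=\log(n/s)\ge1$.

### 5.1 Lower Bound

Each sub-bracket of size $2^q$ contains exactly one seed. A knockout winner must therefore beat at least $q-1$ unseeded players, and at least $q$ if it is seeded itself. Manurangsi and Suksompong [2022, Proposition 3.8] used this obstruction against a single player. We impose it on all weak players at once.

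*Proof of Theorem 5.2(a).* Let $e=\lfloor\sqrt{2s}\rfloor-\beta$, where $\beta$ is a large integer constant. If $e\le0$, the trivial bound suffices. Otherwise, let $W$ be the set of players of outdegree at most $e+q-2$, which we may assume is nonempty. We will exclude all of $W$. Note that $|W|\le2(\sqrt{2s}+r)$, so $\log|W|=O(\sqrt s)$ by the assumption on $s$.

We first find $S_0\subseteq W$ such that every member of $W\setminus S_0$ beats at least $e$ members of $S_0$. We use a weighted form of the classical greedy argument for dominating sets in tournaments [Erdős, 1963]. Start with $S_0=\emptyset$. Call $w\in W\setminus S_0$ *active* if it beats $i<e$ members of $S_0$, and give it weight $\omega(w)=2^{-i}$. Let $\Phi$ be the total weight of the active players. Summing over active players, we have
$$\sum_v\omega(v)\Big(\tfrac12\omega(v)+\sum_{w\text{ beats }v}\omega(w)\Big)=\tfrac12\Phi^2.$$
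So some active $v$, together with the active players who beat it, has weight at least $\Phi/2$. Adding $v$ to $S_0$ multiplies $\Phi$ by at most $3/4$. Initially $\Phi=|W|$, and $\Phi>2^{-e}$ as long as anyone is active. The process therefore ends with $|S_0|\le3(e+\log|W|)+1=O(\sqrt s)$.

Seed all of $S_0$. For each $w\in S_0$ who beats only $d_w<e$ members of $S_0$, also seed $e-d_w$ players outside $S_0$ whom $w$ beats, or all such players if there are fewer. If there are $k$ such $w$, their values $d_w$ sum to at least $\binom k2$. Hence we add at most
$$ke-\binom k2\le\frac{e(e+1)}2\le s-\frac{\beta\sqrt{2s}}2$$
seeds. For large $\beta$, at most $s$ seeds have been used in total. Choose the remaining seeds, and the order of all seeds, arbitrarily.

Each $w\in W$ now either beats at least $e$ seeds, and so at most $q-2$ unseeded players, or is seeded and beats no unseeded player. In both cases $w$ is excluded. ∎

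### 5.2 Upper Bound

To match this bound, we plant about $\sqrt{2s}$ weak players in a random tournament and let them beat disjoint sets of players. There will then be too few seeds to obstruct all of them.

*Proof of Theorem 5.2(b).* We may assume that $n$ is large. Let $m=64/\eta$ and $b'=b+2m+2^a(m+1)$. Start with a tournament graph that satisfies the conclusion of Lemma 4.3 for $p=1/2$ and has all indegrees at least $n/3$. A uniformly random one has these properties with high probability.

Let $k$ be an odd integer with $\sqrt{2s}\le k\le\sqrt{2s}+2$. Choose the following pairwise disjoint sets:

- a set $K$ of $k$ players;
- for each $x\in K$, a set $P_x$ of $(k+1)/2+q+b'+5$ players;
- a set $Q$, which is empty if $s\le n/4$ and has $r+b'$ players if $s=n/2$.

They require $s+O(\sqrt n\log n)<n$ players in total. Reorient the edges that meet $K$ so that each $x\in K$ beats exactly $(k-1)/2$ members of $K$ and, outside $K$, exactly the members of $P_x\cup Q$. Every member of $K$ then has outdegree $k+q+b'+5+|Q|$. It suffices to show that, under any seeding, some member of $K$ is a knockout winner.

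**Finding an unobstructed player.** Fix a seeding. For $0\le i\le\log s$, say that $x\in K$ is *obstructed at $i$* if fewer than $q+i+b'$ members of $P_x$ lie outside the top $s/2^i$ seeds. Suppose that every $x\in K$ is obstructed at some $i_x$. Then $P_x$ contains more than $k/2+5-i_x$ of the top $s/2^{i_x}$ seeds. This number is at least $k/4$, because $i_x\le\log s\le2\log k\le k/4+5$.

Since the sets $P_x$ are disjoint, at most $4s/(2^ik)\le2k/2^i$ players have $i_x=i$. Hence $\sum_xi_x\le2k\sum_ii2^{-i}\le4k$. The total number of seeds is then at least
$$\sum_{x\in K}\Big(\frac k2+5-i_x\Big)\ge\frac{k^2}2+k>s,$$
a contradiction. So some member of $K$ is not obstructed at any $i$.

**Extending the seeding.** We claim that there are $x\in K$ and a full extension of the seeding such that

- (i) $x$ is seeded or beats a seeded player, and
- (ii) for every $1\le j\le r$, $x$ beats at least $j+b'$ players outside $K$ of level less than $j$.

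If $s\le n/4$, take an unobstructed $x$. Extend the seeding so that $x$ is seeded and all unseeded members of $P_x$ stay unseeded. Then (ii) holds for $j\ge q$ because $x$ is not obstructed at $j-q$, and for $j<q$ because it is not obstructed at $0$.

If $s=n/2$ and $Q$ contains a seed, any unobstructed $x$ works. If $s=n/2$ and $Q$ contains no seed, then $Q$ gives (ii) for every $x\in K$. The sets $P_x$ cover more than $n/2$ players, so one of them contains a seed, and the corresponding $x$ satisfies (i). This proves the claim.

**Applying Theorem 3.3.** The edges outside $K$ are unchanged, and $|K|=O(\sqrt n)$. Conditions (M1) and (M2) therefore follow from Lemma 4.3 after removing $K$ from the sets concerned. All indegrees exceed $\gamma n$, so (M3) is vacuous. By Lemma 4.3 again, for each side, fewer than $m$ players outside $K$ beat fewer than $\gamma n$ of its members. Thus all but at most $2m$ players outside $K$ are versatile, and (ii) gives condition 2.

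For condition 1, properties (i) and (ii) provide a first-round opponent on the opposite side whom $x$ beats. For $i=1,\dots,a-1$, at least $b'-2^a\ge2^am$ unused unseeded players outside $K$ lose to $x$. Apply Lemma 2.2 within $V\setminus K$, with $m'=\eta n$, using these players as the root list and the unused parts of the levels as the other lists. This yields an $i$-block whose winner loses to $x$ and whose head has level $i$ or $i+1$, as needed to extend the block of $x$. Hence $x$ wins an $a$-block, and Theorem 3.3 shows that $x$ is a knockout winner. ∎

## 6 Conclusion and Future Work

We have studied seeds as a defense against tournament fixing. Well-chosen seeds raise the guaranteed outdegree of the champion from $\log n$ to about $\log n+\sqrt{2s}$, and in the worst case no further. In the generalized random model with $p\ge C\log n/n$, even a seeding chosen with full knowledge of the outcomes is likely to leave almost every player able to win.

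Our bounds on $g(n,s)$ match up to an additive constant when $(\log\log n)^2\le s\le n/4$. A gap of $O(\log\log n)$ remains for smaller $s$, and a gap of $O(\log n)$ for $s=n/2$. The constants in Theorem 3.3 are far too large for real competitions, so bounds for moderate $n$ would be valuable. Finally, our seeding is designed for the worst case. How hard is it to compute, or to approximate, the best seeding for a given tournament graph?
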